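\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Gt}{\tilde{\mathbf{G}}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Pt}{\tilde{\mathbf{P}}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
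\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Deltab}{\boldsymbol{\Delta}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}

\title{Rounding Twice Explains Why Small Singular Values Increase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding (SR) tends to move a matrix away from rank deficiency. Ma, Yu, and Drineas recently quantified this effect in two theorems. One bounds the smallest singular value using universality theory for random matrices. The other bounds the energy of a cluster of small singular values using contour integrals. We give short, elementary proofs of both. For the first, we observe that two independent roundings of an $n\times d$ matrix agree, after a reflection, up to noise confined to $d$ dimensions. For the second, we complete a square and estimate one variance. Hoeffding's inequality is the only concentration inequality required. The resulting bounds have explicit constants, fewer hypotheses, and fewer error terms.
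\end{abstract}

\section{Introduction}

Large machine learning models are routinely stored and trained with only a few bits per number, so the choice of rounding rule matters. Stochastic rounding (SR) sends a number to one of its two neighbors on a grid at random, in such a way that the error has mean zero. The idea dates to the early days of numerical analysis; see \citet{croci} for its history and uses.

SR also changes the spectrum of a matrix in a predictable direction. \citet{dexter} proved that it pushes the smallest singular value of a very tall matrix away from zero. \citet{myd} extended this to constant aspect ratios, and proved that SR also adds energy to a whole cluster of small singular values lying below a spectral gap.

The proofs of the latter two results need considerable machinery. \textit{First,} the bound on the smallest singular value imports its main estimate from the universality theory of \citet{bvh}. \textit{Second,} the cluster bound expands a resolvent in a Neumann series under a contour integral. Two terms are evaluated by residues, one of them is bounded by the Hanson--Wright inequality, and the remaining terms are controlled through several operator norm estimates.

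This prompts a question: \textit{Is there an elementary reason why SR increases small singular values?} On average, SR adds a nonnegative diagonal matrix to the Gram matrix. We show that both theorems follow quickly from this fact once the rounded matrix is compared with an independent copy of itself.

\subsection{The Quantizer}

Fix a uniform grid of resolution $\rho>0$. If $x$ lies between the grid points $q$ and $q+\rho$, the uniformly dithered quantizer returns
\[
Q_\rho(x)=\begin{cases} q+\rho & \text{with probability } (x-q)/\rho,\\ q & \text{otherwise.}\end{cases}
\]
Given $\Ab\in\R^{n\times d}$ with $n\ge d$, we round all entries independently and call the result $\At=\Ab+\Eb$. The amount of randomness is measured by the column variances and their normalized minimum,
\[
\nu_j:=\sum_{i=1}^n\Var(\Eb_{ij}),\qquad \nu:=\frac{1}{n\rho^2}\min_{j}\nu_j .
\]
Sorted in decreasing order, the column variances are written $\nu_1^\downarrow\ge\dots\ge\nu_d^\downarrow$.

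\subsection{Our contributions}

Our \textit{first contribution} (Section~\ref{sec:min}) is a new proof of Theorem~2 of \citet{myd}. Let $r$ be the rank of $\Ab$, let $\mu:=\rho^{-2}\max_i\sum_j\Var(\Eb_{ij})$, and let $\kappa:=\max\{\mu,\nu_1^\downarrow/\rho^2\}$. That theorem states that if $\kappa\ge\log n$, $a>0$, and $u\ge0$, then
\begin{equation}\label{eq:old-min}
\sigma_d(\At)\ge\rho\Big(\sqrt{n\nu}-\sqrt\mu-C_a\kappa^{1/3}(\log n)^{2/3}-C_1\big(\sqrt{d+r}+u\big)\Big)
\end{equation}
with probability at least $1-n^{-a}-2e^{-c_1u^2}$. Here $C_1,c_1>0$ are absolute constants and $C_a>0$ depends only on $a$. Theorem~\ref{thm:min} below gives, with no condition on $\kappa$,
\[
\sigma_d(\At)\ge\rho\big(\sqrt{n\nu}-10\sqrt d-4u\big)\qquad\text{with probability at least } 1-e^{-u^2}.
\]
This implies \eqref{eq:old-min} with $C_1=10$, $c_1=1$, and any $C_a>0$. The proof consists of a reflection identity and one net estimate. The original proof needs a net estimate of the same kind, so the reflection identity takes the place of the entire universality theory.

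Our \textit{second contribution} (Section~\ref{sec:cluster}) is a new proof of Theorem~6 of \citet{myd}, which concerns the \textbf{expected excess tail energy}
\[
\Tcal:=\E\sum_{i>k}\sigma_i(\At)^2-\sum_{i>k}\sigma_i(\Ab)^2,\qquad 1\le k<d.
\]
Put $\lambda_i:=\sigma_i(\Ab)^2$, suppose that $g:=\lambda_k-\lambda_{k+1}>0$, and define
\begin{equation}\label{eq:beta}
\beta(\rho):=\frac2g\Big(2\sigma_1(\Ab)\rho\sqrt{nd}+\rho^2nd\Big).
\end{equation}
That theorem assumes $\beta(\rho)<1$ and a second smallness condition $\alpha(\rho)<1$. It concludes that
\begin{equation}\label{eq:old-cluster}
\Tcal\ge\sum_{j>k}\nu_j^\downarrow-\frac Cg\bigg[\rho^2\sum_{i\le k<j}(\lambda_i+\lambda_j)+\sum_{j\le k}(\nu_j^\downarrow)^2+\rho^4nk(d-k)\bigg]-\mathcal R(\rho),
\end{equation}
where $C$ is an absolute constant and $\mathcal R(\rho)\ge0$ bounds the tail of the Neumann series. Theorem~\ref{thm:cluster} below proves \eqref{eq:old-cluster} with $C=4$, with $0$ in place of $\mathcal R(\rho)$, and with no condition on $\alpha(\rho)$. Its proof uses only linear algebra and second moments.

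Appendix~\ref{app:prior} describes the origins of the ideas we use. Appendix~\ref{app:alt}, on which neither proof depends, shows that the condition on $\beta(\rho)$ can be dropped too, at the cost of a larger $C$.

\section{Background}

\subsection{Notation}

Matrices and vectors are set in bold. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are listed from largest to smallest. The Euclidean and spectral norms are both written $\|\cdot\|_2$, and the Frobenius norm $\|\cdot\|_F$ comes from the inner product $\langle\Xb,\Yb\rangle=\tr(\Xb^\top\Yb)$. The relation $\Xb\preceq\Yb$ means that $\Yb-\Xb$ is positive semidefinite.

\subsection{Noise Model and the Expected Gram Matrix}

All that we use about SR is that the entries of $\Eb$ are independent and centered, and that each takes values in an interval of length $\rho$. In particular, $|\Eb_{ij}|\le\rho$ and $\nu_j\le n\rho^2/4$. No assumption is made on the rank of $\Ab$ or $\At$.

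Let $\Gb:=\Ab^\top\Ab$ and $\Gt:=\At^\top\At$. Distinct entries of $\Eb$ are uncorrelated, so
\begin{equation}\label{eq:H}
\Hb:=\E\Gt=\Gb+\Db,\qquad \Db:=\E[\Eb^\top\Eb]=\Diag(\nu_1,\dots,\nu_d)\succeq n\rho^2\nu\,\Ib .
\end{equation}

\subsection{Standard Tools}

We use the Courant--Fischer theorem, including its consequence that $\Xb\preceq\Yb$ implies $\lambda_i(\Xb)\le\lambda_i(\Yb)$, and three other textbook facts.

\paragraph{Ky Fan's principle \citep{fan}.} If $\Xb$ is symmetric and $\Vb$ has $m$ orthonormal columns, then $\tr(\Vb^\top\Xb\Vb)$ lies between the sum of the $m$ smallest and the sum of the $m$ largest eigenvalues of $\Xb$.

\paragraph{Hoeffding's inequality \citep{hoeffding}.} If the $\xi_\ell$ are independent and centered, $|\xi_\ell|\le\rho$, and $\sum_\ell w_\ell^2=1$, then $\PP(|\sum_\ell w_\ell\xi_\ell|>t\rho)\le2e^{-t^2/2}$ for all $t\ge0$.

\paragraph{Nets \citep[Sections 4.2 and 4.4]{vershynin}.} There is a set $\mathcal N$ of at most $9^d$ unit vectors in $\R^d$ such that $\|\Yb\|_2\le2\max_{\xb,\yb\in\mathcal N}|\yb^\top\Yb\xb|$ for every $\Yb\in\R^{d\times d}$.

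\subsection{Rounding Twice}

Let $\At'$ be an independent copy of $\At$, and set
\[
\Mb:=\At+\At',\qquad \Nb:=\At-\At'.
\]
Let $\Fcal$ be the $\sigma$-field generated by the \emph{unordered} pairs $\{\At_{ij},\At'_{ij}\}$. Swapping $\At_{ij}$ with $\At'_{ij}$ at any set of positions preserves the joint law. Given $\Fcal$, each pair is therefore ordered by an independent fair coin. The coin determines the sign of $\Nb_{ij}$ and does not affect $\Mb_{ij}$. Thus,
\begin{equation}\label{eq:swap}
\text{given $\Fcal$, $\Mb$ is fixed and the $\Nb_{ij}$ are independent and centered, with $|\Nb_{ij}|\le\rho$.}
\end{equation}

\section{Lifting the Smallest Singular Value}\label{sec:min}

We show that $\|\At\xb\|_2$ is close to its root mean square $\sqrt{\xb^\top\Hb\xb}$ for all unit vectors $\xb$ at once. Choose, as a function of $\Mb$ (say by Gram--Schmidt), a matrix $\Ub\in\R^{n\times d}$ with orthonormal columns whose range contains that of $\Mb$. Define
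\[
K:=\Big(\E\big[\,\|\Ub^\top\Nb\|_2^2\;\big|\;\At\,\big]\Big)^{1/2}.
\]

\begin{lemma}[Reflection]\label{lem:reflect}
For every unit vector $\xb\in\R^d$, we have $\big|\,\|\At\xb\|_2-\sqrt{\xb^\top\Hb\xb}\,\big|\le K$.
\end{lemma}

\begin{proof}
The reflection $\Rb:=2\Ub\Ub^\top-\Ib$ is orthogonal and satisfies $\Rb\Mb=\Mb$. Hence
\[
\Rb\At'=\tfrac12(\Mb-\Rb\Nb)=\tfrac12(\Mb+\Nb)-\Ub\Ub^\top\Nb=\At-\Ub\Ub^\top\Nb ,
\]
and so $\big|\,\|\At\xb\|_2-\|\At'\xb\|_2\big|\le\|\Ub^\top\Nb\|_2$. Now hold $\At$ and $\xb$ fixed, and take $L^2$ norms with respect to $\At'$. The first term is constant, the second has $L^2$ norm $\sqrt{\xb^\top\Hb\xb}$ by \eqref{eq:H}, and the right side has $L^2$ norm $K$. The triangle inequality in $L^2$ gives the claim.
\end{proof}

Since $\Ub^\top\Nb$ is only a $d\times d$ matrix, $K$ admits a bound that does not involve $n$.

\begin{lemma}[Size of $K$]\label{lem:K}
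For every $u\ge0$, we have $\PP\big(K>\rho(10\sqrt d+4u)\big)\le e^{-u^2}$.
\end{lemma}

\begin{proof}
For unit vectors $\xb,\yb\in\R^d$, put $Z_{\xb\yb}:=\yb^\top\Ub^\top\Nb\xb=\langle\Ub\yb\xb^\top,\Nb\rangle$. Given $\Fcal$, the matrix $\Ub\yb\xb^\top$ is fixed and has Frobenius norm one. By \eqref{eq:swap} and Hoeffding's inequality, $\PP(Z_{\xb\yb}^2>4\rho^2s)\le2e^{-2s}$. Therefore
\[
\E\exp\Big(\frac{Z_{\xb\yb}^2}{4\rho^2}\Big)\le1+\int_0^\infty e^s\cdot2e^{-2s}\,ds=3 .
\]
By Jensen's inequality and then the net bound,
\[
\E\exp\Big(\frac{K^2}{16\rho^2}\Big)\le\E\exp\Big(\frac{\|\Ub^\top\Nb\|_2^2}{16\rho^2}\Big)\le\sum_{\xb,\yb\in\mathcal N}\E\exp\Big(\frac{Z_{\xb\yb}^2}{4\rho^2}\Big)\le3\cdot81^d\le e^{6d}.
\]
Markov's inequality gives $\PP(K>4\rho\sqrt{6d+u^2})\le e^{-u^2}$, and $4\sqrt{6d+u^2}\le10\sqrt d+4u$.
\end{proof}

The two lemmas locate every singular value of $\At$.

\begin{theorem}\label{thm:min}
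For every $u\ge0$, with probability at least $1-e^{-u^2}$,
\[
\max_{1\le i\le d}\Big|\sigma_i(\At)-\sqrt{\lambda_i(\Gb+\Db)}\Big|\le\rho\big(10\sqrt d+4u\big),
\]
and in particular $\sigma_d(\At)\ge\rho\big(\sqrt{n\nu}-10\sqrt d-4u\big)$.
\end{theorem}

\begin{proof}
By Courant--Fischer, $\sigma_i(\At)$ and $\sqrt{\lambda_i(\Hb)}$ are obtained by applying the same max--min over unit vectors to $\|\At\xb\|_2$ and to $\sqrt{\xb^\top\Hb\xb}$. By Lemma~\ref{lem:reflect} they differ by at most $K$, which Lemma~\ref{lem:K} bounds. Finally, $\lambda_d(\Hb)\ge n\rho^2\nu$ by \eqref{eq:H}.
\end{proof}

Choosing $u=\sqrt{\nu_0n}/16$ gives the constant aspect ratio result \citep[Corollary~3]{myd}, now with an exponentially small failure probability.

\begin{corollary}
If $\nu\ge\nu_0>0$ and $d\le\nu_0n/1600$, then $\sigma_d(\At)\ge\frac12\rho\sqrt{\nu_0n}$ with probability at least $1-e^{-\nu_0n/256}$.
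\end{corollary}

\section{Lifting a Cluster of Small Singular Values}\label{sec:cluster}

Let $\vb_1,\dots,\vb_d$ be orthonormal eigenvectors of $\Gb$ for $\lambda_1,\dots,\lambda_d$. Collect the first $k$ in $\Vb_1$ and the others in $\Vb_2$. In the basis $\Vb=[\Vb_1,\Vb_2]$, the rounded Gram matrix has the block form
\begin{equation}\label{eq:blocks}
\Vb^\top\Gt\Vb=\begin{pmatrix}\Xb&\Bb\\ \Bb^\top&\Yb\end{pmatrix},\qquad \Xb\in\R^{k\times k}.
\end{equation}
The argument has three steps.
\begin{enumerate}
\item If the spectra of $\Xb$ and $\Yb$ are separated, the tail energy is at least $\tr\Yb$ minus a multiple of $\|\Bb\|_F^2$ (Lemma~\ref{lem:square}).
\item Rounding twice bounds $\E\|\Bb\|_F^2$ by the bracket in \eqref{eq:old-cluster} (Lemma~\ref{lem:B}).
\item The condition $\beta(\rho)<1$ guarantees the separation for every outcome of the rounding (Theorem~\ref{thm:cluster}).
\end{enumerate}

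\begin{lemma}[Completing the square]\label{lem:square}
If $\lambda_{\min}(\Xb)-\lambda_{\max}(\Yb)\ge\delta>0$, then
\[
\sum_{i>k}\lambda_i(\Gt)\ge\tr\Yb-\frac{\|\Bb\|_F^2}{\delta}.
\]
\end{lemma}

\begin{proof}
The inequality $2\xb^\top\Bb\yb\le\delta^{-1}\|\Bb^\top\xb\|_2^2+\delta\|\yb\|_2^2$ says that
\[
\begin{pmatrix}\Xb&\Bb\\ \Bb^\top&\Yb\end{pmatrix}\preceq\begin{pmatrix}\Xb+\delta^{-1}\Bb\Bb^\top&\mathbf 0\\ \mathbf 0&\Yb+\delta\Ib\end{pmatrix}.
\]
By hypothesis, the $k$ largest eigenvalues on the right are those of the first block. Hence $\sum_{i\le k}\lambda_i(\Gt)\le\tr\Xb+\|\Bb\|_F^2/\delta$. Subtract this from $\tr\Gt=\tr\Xb+\tr\Yb$.
\end{proof}

\begin{lemma}[Off-diagonal block]\label{lem:B}
The block $\Bb$ in \eqref{eq:blocks} satisfies
\[
\E\|\Bb\|_F^2\le\frac{\rho^2}{2}\sum_{i\le k<j}(\lambda_i+\lambda_j)+\sum_{j\le k}(\nu_j^\downarrow)^2+\frac{\rho^4nk(d-k)}{8}.
\]
\end{lemma}

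\begin{proof}
We have $\E\|\Bb\|_F^2=\|\E\Bb\|_F^2+\sum_{i\le k<j}\Var(\vb_i^\top\Gt\vb_j)$. Since $\Vb_1^\top\Gb\Vb_2=\mathbf 0$, equation \eqref{eq:H} and Ky Fan's principle give
\[
\|\E\Bb\|_F^2=\|\Vb_1^\top\Db\Vb_2\|_F^2\le\tr(\Vb_1^\top\Db^2\Vb_1)\le\sum_{j\le k}(\nu_j^\downarrow)^2 .
\]
For the variances, let $\Gt'$ be the Gram matrix of $\At'$. Then $\Gt-\Gt'=\frac12(\Mb^\top\Nb+\Nb^\top\Mb)$, so
\[
\vb_i^\top(\Gt-\Gt')\vb_j=\langle\Wb,\Nb\rangle,\qquad \Wb:=\tfrac12\Mb(\vb_i\vb_j^\top+\vb_j\vb_i^\top).
\]
Using \eqref{eq:swap} and then $\vb_i\perp\vb_j$,
\[
\Var(\vb_i^\top\Gt\vb_j)=\frac12\,\E\langle\Wb,\Nb\rangle^2\le\frac{\rho^2}{2}\,\E\|\Wb\|_F^2=\frac{\rho^2}{8}\,\E\big[\|\Mb\vb_i\|_2^2+\|\Mb\vb_j\|_2^2\big].
\]
Because $\E[\Mb^\top\Mb]=4\Gb+2\Db\preceq4\Gb+\frac12n\rho^2\Ib$, this is at most $\frac12\rho^2(\lambda_i+\lambda_j)+\frac18\rho^4n$. Sum over the $k(d-k)$ pairs.
\end{proof}

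\begin{theorem}\label{thm:cluster}
If $g>0$ and $\beta(\rho)<1$, with $\beta(\rho)$ as in \eqref{eq:beta}, then
\[
\Tcal\ge\sum_{j>k}\nu_j^\downarrow-\frac4g\bigg[\rho^2\sum_{i\le k<j}(\lambda_i+\lambda_j)+\sum_{j\le k}(\nu_j^\downarrow)^2+\rho^4nk(d-k)\bigg].
\]
\end{theorem}

\begin{proof}
Let $\Deltab:=\Gt-\Gb=\Ab^\top\Eb+\Eb^\top\Ab+\Eb^\top\Eb$. Since $\|\Eb\|_F\le\rho\sqrt{nd}$, we always have
\[
\|\Deltab\|_F\le2\sigma_1(\Ab)\|\Eb\|_F+\|\Eb\|_F^2\le\beta(\rho)\,g/2<g/2 .
\]
The matrices $\Vb_1^\top\Deltab\Vb_1$ and $\Vb_2^\top\Deltab\Vb_2$ are disjoint blocks of $\Vb^\top\Deltab\Vb$, so
\[
\lambda_{\min}(\Xb)-\lambda_{\max}(\Yb)\ge g-\|\Vb_1^\top\Deltab\Vb_1\|_F-\|\Vb_2^\top\Deltab\Vb_2\|_F\ge g-\sqrt2\,\|\Deltab\|_F\ge g/4 .
\]
Apply Lemma~\ref{lem:square} with $\delta=g/4$ and take expectations. As $\E\tr\Yb=\sum_{j>k}\lambda_j+\tr(\Vb_2^\top\Db\Vb_2)$, we obtain
\[
\Tcal\ge\tr(\Vb_2^\top\Db\Vb_2)-\frac4g\,\E\|\Bb\|_F^2 .
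\]
The trace is at least $\sum_{j>k}\nu_j^\downarrow$ by Ky Fan's principle, and Lemma~\ref{lem:B} bounds the last term.
\end{proof}

In the scaling regime of \citet[Corollary~7]{myd}, we no longer need the hypothesis $d\ge c_3\sqrt n$ or the error term $d^{5/2}\rho^3/\sigma_k$. Here $\sigma_i=\sigma_i(\Ab)$.

\begin{corollary}
Let $c_1,c_2,c_g>0$ satisfy $4c_1c_2+2c_1^2\le c_g$. If $\rho\sqrt{nd}\le c_1\sigma_k$, $\sigma_1\le c_2\sigma_k$, and $g>c_g\lambda_k$, then
\[
\Tcal\ge\sum_{j>k}\nu_j^\downarrow-\frac{8}{c_g}\Big(c_2^2\,k(d-k)\rho^2+\frac{kn^2\rho^4}{\sigma_k^2}\Big).
\]
\end{corollary}

\begin{proof}
The hypotheses give $\beta(\rho)<1$. In Theorem~\ref{thm:cluster}, use $\lambda_i+\lambda_j\le2c_2^2\lambda_k$, $\nu_j\le n\rho^2$, and $d-k\le n$.
\end{proof}

\section{Conclusions}

Both regularization theorems come from the identity $\E\Gt=\Gb+\Db$. A second rounding controls the fluctuations around this mean, because it turns expressions that are quadratic in the noise into expressions that are linear in independent signs.

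Our method has limits. The constant $10$ in Theorem~\ref{thm:min} is not optimized, and the net argument cannot be expected to find the exact edge of the spectrum. In particular, we do not recover the sharp coefficient of $\sqrt\mu$ in the bound of \citet{bvh} for $\sigma_d(\Eb)$. This costs nothing in \eqref{eq:old-min}, where $\sqrt\mu\le\sqrt d/2$ appears next to an unspecified multiple of $\sqrt{d+r}$. Like \eqref{eq:old-min}, our bound does not show that the smallest singular value increases when $d$ is close to $n$.

\appendix
\section{Appendix}

\subsection{Prior Work}\label{app:prior}

\paragraph{Rounding and small singular values.}
\citet{boutsikas} gave deterministic bounds explaining how small singular values can grow in lower precision. The closest works to ours are \citet{dexter} and \citet{myd}. Both start from $\sigma_d(\At)\ge\sigma_d(\Eb)-\|\Pb_{\Ab}\Eb\|_2$, where $\Pb_{\Ab}$ projects onto the range of $\Ab$, and both quote a random matrix theorem for $\sigma_d(\Eb)$. The idea that rounding noise is small on a $d$-dimensional subspace is theirs, and Lemma~\ref{lem:K} uses the same standard net argument as Lemma~3.1 of \citet{myd}. We project onto the range of $\At+\At'$ instead, which removes the need to bound $\sigma_d(\Eb)$. The quantity $\Tcal$, the form of the error in \eqref{eq:old-cluster}, and the two uses of Ky Fan's principle in Section~\ref{sec:cluster} also come from \citet{myd}.

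\paragraph{Symmetrization.}
Swapping coordinates with an independent copy goes back at least to \citet{vc}. \citet{panchenko} developed a general method for deriving concentration from a comparison of two copies, and our passage from $\|\Ub^\top\Nb\|_2$ to $K$ is in that spirit. Taking the sum and the difference of two copies is a familiar way to decouple Gaussian quadratic forms. We are not aware of an earlier use of the reflection in Lemma~\ref{lem:reflect} for this purpose.

\paragraph{Singular values of sub-gaussian matrices.}
Two-sided estimates resembling Theorem~\ref{thm:min} are well known for matrices with independent, centered, isotropic rows; see \citet[Theorem~4.6.1]{vershynin} and the refinements of \citet{jeong} and \citet{webb}. The rows of $\At$ are in general neither centered nor isotropic, and their covariances differ.

\paragraph{Eigenvalues of block matrices.}
Lemma~\ref{lem:square} is a trace version of the classical quadratic residual bounds \citep{mathias,lili}, and we claim no novelty for it. \citet{zhangli} prove related bounds in all unitarily invariant norms, allowing the spectra of the blocks to interlace.

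\subsection{A Cluster Bound for Every Resolution}\label{app:alt}

\citet{myd} ask whether the assumptions behind their cluster bound can be relaxed. The lemmas of Section~\ref{sec:min} show that no restriction on $\rho$ or on $\sigma_1/\sigma_k$ is needed. Step~2 below follows the curvature arguments used for principal component analysis by \citet{vulei} and \citet{reisswahl}.

\begin{theorem}\label{thm:alt}
There is an absolute constant $C$ such that, whenever $g>0$,
\[
\Tcal\ge\sum_{j>k}\nu_j^\downarrow-\frac Cg\,k(d-k)\,\rho^2\big(\lambda_k+n\rho^2\big).
\]
\end{theorem}

Since $\lambda_k\le\lambda_i+\lambda_j$ for $i\le k$, this also implies \eqref{eq:old-cluster}.

\begin{proof}
\textbf{Step 1: Decomposition.} Let $\Pb:=\Vb_2\Vb_2^\top$, and let $\Pt$ be the corresponding rank-$(d-k)$ projector for $\Gt$. Put $\Sm:=\Pt-\Pb$ and $\Zb:=\Gt-\Hb$. The excess tail energy is
\[
\tr(\Pt\Gt)-\tr(\Pb\Gb)=\tr(\Pt\Db)+\tr(\Pb\Zb)+\tr(\Sm\Gb)+\tr(\Sm\Zb).
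\]
The first term on the right is at least $\sum_{j>k}\nu_j^\downarrow$ by Ky Fan's principle, and the second has mean zero. It remains to bound the last two.

The matrix $\Sm=(\Ib-\Pb)-(\Ib-\Pt)$ has trace zero and rank at most $2m$, where $m:=\min\{k,d-k\}$. Write $\Sm=\sum_\ell s_\ell\xb_\ell\xb_\ell^\top$ with at most $2m$ orthonormal vectors $\xb_\ell$, and set
\[
\tau:=n\rho^2,\qquad \varepsilon:=\frac{g}{2(\lambda_k+\tau)},\qquad h_\ell:=|s_\ell|\sqrt{\xb_\ell^\top(\Gb+\tau\Ib)\xb_\ell}.
\]

\textbf{Step 2: The term $\tr(\Sm\Gb)$.} For $i\le k$ we have $\Sm\vb_i=\Pt\vb_i$, so $\vb_i^\top\Sm\vb_i=\|\Sm\vb_i\|_2^2$. For $i>k$ we have $\Sm\vb_i=-(\Ib-\Pt)\vb_i$, so $\vb_i^\top\Sm\vb_i=-\|\Sm\vb_i\|_2^2$. Let $t:=(\lambda_k+\lambda_{k+1})/2$. Since $|\lambda_i-t|\ge g/2$ for all $i$,
\[
\lambda_i+\tau\le|\lambda_i-t|\Big(1+\frac{2(t+\tau)}{g}\Big)=\frac{|\lambda_i-t|}{\varepsilon}.
\]
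Using $\tr\Sm=0$, we get
\[
\tr(\Sm\Gb)=\tr\big(\Sm(\Gb-t\Ib)\big)=\sum_i|\lambda_i-t|\,\|\Sm\vb_i\|_2^2\ge\varepsilon\tr\big(\Sm^2(\Gb+\tau\Ib)\big)=\varepsilon\sum_\ell h_\ell^2 .
\]

\textbf{Step 3: The term $\tr(\Sm\Zb)$.} Let $L:=2K+K^2/\sqrt\tau$. By Lemma~\ref{lem:reflect} and $\Hb\preceq\Gb+\tau\Ib$, every unit vector $\xb$ satisfies
\[
|\xb^\top\Zb\xb|\le K\big(2\sqrt{\xb^\top\Hb\xb}+K\big)\le L\sqrt{\xb^\top(\Gb+\tau\Ib)\xb}.
\]
Hence $|\tr(\Sm\Zb)|\le L\sum_\ell h_\ell$.

\textbf{Step 4: Combining the bounds.} Each quadratic $\varepsilon h_\ell^2-Lh_\ell$ is at least $-L^2/(4\varepsilon)$, so
\[
\tr(\Sm\Gb)+\tr(\Sm\Zb)\ge-\frac{2mL^2}{4\varepsilon}=-\frac{m(\lambda_k+\tau)}{g}\,L^2 .
\]
Integrating the tail bound in Lemma~\ref{lem:K} gives $\E K^2=O(\rho^2d)$ and $\E K^4=O(\rho^4d^2)$, with absolute constants. As $d\le n$, it follows that $\E L^2=O(\rho^2d)$. Take expectations and use $md\le2k(d-k)$.
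\end{proof}

\end{document}
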